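# Selection by Prediction without Complete Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate often counts as a success only if it passes a long list of checks, while past records contain only a random part of the relevant measurements. The labels required by conformal selection then cannot be computed, and there may be no verified success in the data. We determine what can be achieved without these labels. Suppose each check involves at most $r$ measurements, and each measurement is recorded independently with probability $\theta$. If $\theta^r\ge 1/2$, we turn each incomplete record into a random label whose mean is exactly $\theta^r$ times the true label. Selection methods for complete data, run on these labels, control the false discovery rate in finite samples. If $\theta^r<1/2$, a second procedure keeps finite-sample control and approaches oracle power at the rate $n^{-\theta^r/(2-2\theta^r)}$, which we prove optimal up to logarithmic factors. No guarantee depends on the prediction model, the number of measurements, the number of checks, or how the checks overlap. The main tool is a new inequality that identifies the exact complex domain on which the normalized independence polynomials of all hypergraphs of rank $r$ are bounded.

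## 1 Introduction

Predictions are widely used to decide which members of a large pool deserve costly follow-up. Jin and Candès (2023) showed how to attach an error guarantee to this step. Their procedure, `cfBH`, ranks each candidate against labeled calibration units and passes the resulting conformal p-values to the Benjamini–Hochberg (BH) procedure. Its most powerful version needs to know which calibration units were successes. When success depends on many measurements, this is seldom known: a partial record can reveal a failure, but it cannot rule one out. This paper asks whether successes can be selected reliably, and with full power, when none has ever been verified.

Let $(X_i,Y_i)$, $i=1,\dots,n+m$, be i.i.d., with features $X_i$ and a vector $Y_i$ of $d$ measurements. A *check* is a pass/fail function of $X$ and of the measurements in a set $A\subseteq[d]$, where $1\le|A|\le r$. We call $A$ a *witness* for a unit if the unit fails a check on $A$. Write $\mathcal W_i$ for the family of witnesses of unit $i$, and
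$$L_i=\mathbf 1\{\mathcal W_i\neq\emptyset\}$$
for its label, so that $L_i=1$ is a failure.

For the test units $n+1,\dots,n+m$ we see only features. For a calibration unit $i\le n$ we also see the measurements in a random set $O_i$. This set contains each index with a known probability $\theta\in(0,1)$, independently of everything else. The visible witnesses are therefore
$$\widehat{\mathcal W}_i=\{A\in\mathcal W_i:A\subseteq O_i\}.$$
We seek a set $\mathcal R\subseteq[m]$ that contains as many successes as possible, subject to a bound on the false discovery rate:
$$\mathrm{FDR}=\mathbb E\left[\frac{\sum_{j\in\mathcal R}L_{n+j}}{1\vee|\mathcal R|}\right]\le q,\qquad q\in(0,1).$$
Our procedures use a calibration record only through $(X_i,\widehat{\mathcal W}_i)$. Their guarantees hold for every joint law of $(X,\mathcal W)$.

**Drug discovery.** A compound must meet limits on potency, solubility and toxicity ($r=1$). It must also bind each intended target more tightly than each unintended one ($r=2$). Few compounds on file have been through the whole assay panel.

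**Healthcare.** A patient may be called stable if a marker never falls by more than a given amount between any two visits ($r=2$). Over a long follow-up, nearly every patient misses some visits.

**Counterfactual inference.** Consider a trial that treats each patient in each period with probability $\theta$, and suppose the outcome of a period depends only on the last $r$ assignments. We wish to select new patients who would have no adverse event under continuous treatment. Such an event is revealed when the $r$ periods leading to it all happen to be treated, so these windows are the witnesses. Here the observation model holds by design.

### 1.1 Why flagging visible failures is insufficient

Complete records number $n\theta^d$ on average, so they disappear as $d$ grows. Imputation makes validity depend on a model. A third option is to flag the units that display a failure.

To see the difficulty, take $r=1$, $\theta=1/2$, $q=0.1$, uninformative features, and large $n,m,d$. In a first population, 8% of the units fail, each on every check. In a second, 16% fail, each on a single check. About 8% of the calibration units are flagged in both. If the flags are taken as labels, `cfBH` selects the whole second population, with FDR near $0.16$. If they are counted twice to restore validity, it selects almost none of the first population, although selecting all of it would meet the target.

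The chance of being flagged depends on the hidden family $\mathcal W$, so no rescaling of the flags suits both populations. In this example there is a remedy: flag a unit when it displays an *odd* number of failures. Every failing unit is then flagged with probability exactly $1/2$. We develop this observation into a method for arbitrary overlapping checks and arbitrary $\theta$.

### 1.2 Labels as values of a polynomial

For a family $\mathcal W$ of subsets of $[d]$, define
$$f_{\mathcal W}(z_1,\dots,z_d)=\sum_{\substack{I\subseteq[d]\\ I\text{ contains no member of }\mathcal W}}\ \prod_{a\in I}z_a\prod_{a\notin I}(1-z_a),$$
and write $f_{\mathcal W}(z)$ when all arguments equal $z$. For $z\in[0,1]$, this is the probability that no witness is visible at observation rate $z$. Put $f_i=f_{\mathcal W_i}$ and $\hat f_i=f_{\widehat{\mathcal W}_i}$. Then
$$f_i(1)=1-L_i,\qquad \mathbb E\big[\hat f_i(z)\mid X_i,\mathcal W_i\big]=f_i(\theta z).\tag{1}$$
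The second identity holds on $[0,1]$ because successive subsampling rates multiply. Both sides are polynomials, so it holds for all $z\in\mathbb C$.

Recovering the label thus means extrapolating $\hat f_i$ to the point $1/\theta>1$. The cost is governed by the size of these polynomials away from $[0,1]$, and Theorem 2.3 finds the exact domain on which they all stay bounded. Set
$$\beta=\theta^r,\qquad \alpha=\min\left\{\frac12,\ \frac{\beta}{2(1-\beta)}\right\}.$$
We obtain three statistical results.

1. For $\beta\ge1/2$, the problem reduces exactly to selection with observed labels (Theorem 2.2).
2. For every $\beta$, finite-sample FDR control is compatible with oracle power up to an error of order $(\log n/n)^\alpha$, uniformly in $d$ (Theorem 2.5).
3. No procedure that controls the FDR has a better exponent (Theorem 3.1).

### 1.3 Related work

We build on Jin and Candès (2023) and the conformal p-values of Bates et al. (2023). The former paper, in its Section 2.4, treats a comparison of two variables, one of which is missing from the calibration data. We consider any number of such checks, with every variable liable to be missing. Extensions to multivariate responses (Bai et al., 2025) and general risks (Bai and Jin, 2026) require fully observed calibration outcomes. Yu, Wei and Jing (2026) obtain asymptotic FDR control with contaminated responses. Cauchois et al. (2024) study prediction sets from partial labels, and guarantee coverage of some label consistent with the partial information.

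Our closest technical antecedent is lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013). Its core is the estimation of $\mathbb P(L=0)$ when $r=1$. For that problem, the exponent $\alpha$ and the transition at $1/2$ are due to Polyanskiy, Suresh and Wu (2017); see also De, O'Donnell and Servedio (2017). We follow their use of analytic interpolation, and our lower bound adapts their generating-function construction. The alternating estimator behind the parity rule goes back to Good and Toulmin (1956), and its damping by tail probabilities follows Orlitsky, Suresh and Wu (2016).

These arguments rest on the explicit form $f_{\mathcal W}(z)=(1-z)^{|\mathcal W|}$, which is special to $r=1$. For more general Boolean formulas, the guarantees we know under random masking need additional structure, such as sparse support or short resolution proofs (Juba, 2013).

For $r\ge2$, $f_{\mathcal W}$ is the independence polynomial of an arbitrary hypergraph, after a normalization and a change of variable. The known zero-free regions of these polynomials shrink as the maximum degree grows (Galvin et al., 2022; Bencs and Buys, 2023). We need a bound on the modulus with no degree restriction. To our knowledge this bound is new, as are its consequences for $r\ge2$ and the exact reduction for FDR control.

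## 2 Methodology

Fix a score $s$ with values in $[0,1]$, trained on independent data, with small values marking promising units. Let $S_i=s(X_i)$. We assume that $S$ has no atoms, which random tie-breaking ensures. The *slack* of a cutoff $t$ is
$$H(t)=\mathbb E\big[(q-L)\mathbf 1\{S\le t\}\big].$$
Thus $H(t)\ge0$ means that the failure rate among units with $S\le t$ is at most $q$. We measure power against an oracle that knows $H$. All proofs are in Appendix A.

### 2.1 Selection by prediction with pseudo-labels

Suppose $\beta\ge1/2$. By (1), $1-\hat f_i(1/\theta)$ is unbiased for $L_i$. The next lemma shows that it is also nonnegative and bounded.

**Lemma 2.1.** *If $\mathcal W$ is a nonempty family of sets of size at most $r$, and $1\le z\le2^{1/r}$, then $|f_{\mathcal W}(z)|\le z^r-1$.*

Since $f_\emptyset=1$, it follows that $\beta\{1-\hat f_i(1/\theta)\}\in[0,1]$. We can therefore draw independent *pseudo-labels*
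$$\tilde L_i\sim\mathrm{Bernoulli}\big(\beta\{1-\hat f_i(1/\theta)\}\big).\tag{2}$$
Appendix A.1 shows how to do so in one pass through the visible witnesses, without evaluating the polynomial.

For $r=1$ and $\theta=1/2$, (2) is the parity rule. For a second illustration, let $r=2$ and $\theta=2^{-1/2}$, and let the witnesses of a unit be the three edges of a triangle. If one edge is visible, then $\tilde L=1$. If all three are visible, then $\tilde L=1$ with probability $3-2\sqrt2$. The total probability is $3\theta^2(1-\theta)+\theta^3(3-2\sqrt2)=1/2$.

> **Algorithm 1: Selection with pseudo-labels** ($\beta\ge1/2$)
>
> 1. Draw $\tilde L_1,\dots,\tilde L_n$ as in (2).
> 2. For $j=1,\dots,m$, compute $\displaystyle p_j=\frac{1+\sum_{i=1}^n\tilde L_i\mathbf 1\{S_i<S_{n+j}\}}{\beta(n+1)}$.
> 3. (BH procedure) Let $k^*=\max\{k\ge0:\#\{j:p_j\le qk/m\}\ge k\}$.
>
> **Output:** $\mathcal R=\{j:p_j\le qk^*/m\}$.

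### 2.2 Finite sample FDR control

**Theorem 2.2.** *Suppose $\beta\ge1/2$. The following hold for all $n,m,d$.*

*(i) $\mathbb P(\tilde L_i=1\mid X_i,\mathcal W_i)=\beta L_i$.*

*(ii) Algorithm 1 has $\mathrm{FDR}\le q$. So does any procedure that controls the FDR at level $\beta q$ for all i.i.d. labeled data, when it is given $\tilde L_i$ in place of $L_i$.*

*(iii) If $\epsilon>0$ and $H(t)\ge\epsilon+2/n$, then Algorithm 1 selects every test unit with score at most $t$, with probability at least $1-e^{-n\epsilon^2/8}-e^{-m\epsilon^2/2}$.*

Part (i) says that the pseudo-labels behave exactly like true labels from which each failure was erased with the known probability $1-\beta\le1/2$. The number and arrangement of the witnesses play no role. In particular,
$$\mathbb P(\tilde L=1\mid X)=\beta\,\mathbb P(L=1\mid X).$$
The two regression functions rank candidates identically, so the score itself can be trained on pseudo-labels from a separate set of incomplete records.

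### 2.3 Extension to sparse records

When $\beta<1/2$, the estimator $\hat f_i(1/\theta)$ can be exponentially large: $K$ disjoint visible witnesses of size $r$ give $(1-1/\beta)^K$. We will instead combine values of $\hat f_i$ at complex points. With principal branches, let
$$\Omega_r=\{0\}\cup\{v^{-1/r}:\operatorname{Re}v\ge1/2\}.$$
This is the petal of the lemniscate $\{|1-z^r|\le1\}$ that contains the segment $[0,2^{1/r}]$.

**Theorem 2.3.** *For every $d$ and every family $\mathcal W$ of subsets of $[d]$ of size at most $r$,*
$$|f_{\mathcal W}(z_1,\dots,z_d)|\le1\qquad\text{whenever } z_1,\dots,z_d\in\Omega_r .$$
*Conversely, if $z\notin\Omega_r$, then $|f_{\mathcal W}(z)|$ is unbounded over such families.*

So overlapping witnesses, however they are arranged, have the same domain of boundedness as disjoint ones. Lemma 2.1 follows from a recursion and the triangle inequality. For $r\ge2$ that argument fails near the origin in every nonreal direction. Our proof instead removes one witness at a time, and writes each removal as an average over new arguments in $\Omega_r$ with weights of modulus one.

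Write $\hat f_i(z)=\sum_\ell c_{i\ell}z^\ell$, and let $\Gamma_k$ be a gamma variable with shape $k$ and scale one. For $\beta<1/2$ and $b\in(0,1)$, define
$$\hat L_i=1-\sum_{\ell\ge0}c_{i\ell}\,\theta^{-\ell}\;\mathbb P\big(\Gamma_{1+\ell/r}\le2\log(1/b)\big),\qquad C_\beta=\max\Big\{1,\frac{\beta}{\sqrt{1-2\beta}}\Big\}.\tag{3}$$

**Lemma 2.4.** *For $\beta<1/2$,*
$$\big|\mathbb E[\hat L_i\mid X_i,\mathcal W_i]-L_i\big|\le b,\qquad |1-\hat L_i|\le C_\beta\,b^{\,2-1/\beta}.$$

The coefficients $c_{i\ell}$ need not be computed. Appendix A.3 gives a randomized version of $\hat L_i$ that obeys both bounds and takes one pass through the visible witnesses. For $\beta\ge1/2$ we set $\hat L_i=1-\hat f_i(1/\theta)$ and $C_\beta=1$. Finally, let
$$u_n=\sqrt{\frac{\log(4n^2/q)}{2n}}+\frac1n,\qquad e_n=5C_\beta\,u_n^{2\alpha}.$$

> **Algorithm 2: Selection with extrapolated labels** (any $\beta$)
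>
> 1. If $u_n\ge1$, return $\emptyset$. Otherwise compute $\hat L_1,\dots,\hat L_n$, using $b=u_n^{2\alpha}$ when $\beta<1/2$.
> 2. Let $\hat H(t)=\frac1n\sum_{i=1}^n(q-\hat L_i)\mathbf 1\{S_i\le t\}$.
>
> **Output:** $\mathcal R=\{j:\hat H(t)\ge2e_n\text{ for some }t\ge S_{n+j}\}$.

**Theorem 2.5.** *For all $\theta,r,d,n,m$, Algorithm 2 has $\mathrm{FDR}\le q$. With probability at least $1-q/n$ over the calibration stage, it selects every test unit whose score is at most some $t$ with $H(t)\ge3e_n$.*

### 2.4 Setting the observation rate

Known rates that vary across measurements or with $X$ can be made equal by discarding entries at random. The rates may also be uncertain, and may even depend on the unobserved outcomes.

**Proposition 2.6.** *Suppose that, given $(X,Y)$, the measurements are recorded independently with unknown probabilities $\theta_a(X,Y)\in[\kappa\theta,\theta]$, where $0<\kappa\le1$. Then Algorithm 2, and Algorithm 1 when $\beta\ge1/2$, have $\mathrm{FDR}\le q/\kappa^r$. Their power guarantees are unchanged.*

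The inflation is $\kappa^{-r}$, although the probability of a complete record is known only up to a factor $\kappa^{-d}$.

## 3 Optimal power

An *instance* consists of a dimension $d$, a list of checks on at most $r$ measurements each, a score, and a law of $(X,Y)$. A procedure may know everything except the law, and may be randomized. We say that it has *accuracy* $\epsilon$ if, in every instance, $\mathrm{FDR}\le q$ and
$$\frac1m\,\mathbb E\sum_{j\in\mathcal R}(1-L_{n+j})\ \ge\ \mathbb P(S\le t,\,L=0)-\epsilon\qquad\text{for all $t$ with }H(t)\ge\epsilon .$$
Let $\epsilon^*_{n,m}$ be the infimum of the attainable accuracies.

**Theorem 3.1.** *Fix $r\ge1$ and $\theta,q\in(0,1)$. There are positive constants $c,C,n_0$, depending only on $(\beta,q)$, such that for all $n\ge n_0$ and $m\ge1$,*
$$c\,n^{-\alpha}(\log n)^{-3/2}\ \le\ \epsilon^*_{n,m}\ \le\ C\,n^{-\alpha}(\log n)^{1/2}.$$
*Algorithm 2 attains the upper bound. The lower bound already holds for a single list of checks on $d=r\lceil2\log^3n\rceil$ measurements.*

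Thus $n$ incomplete records are worth about $n^{\min\{1,\beta/(1-\beta)\}}$ complete ones in the worst case. For pairwise checks, the parametric rate survives until about 29% of the measurements are missing. With half of them missing, the rate is $n^{-1/6}$.

The theorem also explains the condition in Theorem 2.2. When $\beta<1/2$, no construction of binary pseudo-labels can have mean $\gamma L$ for a constant $\gamma>0$ free of $d$. Such labels, divided by $\gamma$, would give the exponent $1/2$ by the proof of Theorem 2.5.

The same arguments extend the lossy population recovery theorem of Polyanskiy, Suresh and Wu from conjunctions of literals to all CNF formulas of bounded width.

**Corollary 3.2.** *Consider any CNF formula with at most $r$ literals per clause and any distribution on $\{0,1\}^d$. Suppose we have $n\ge2$ samples whose entries are each retained independently with probability $\theta$. Then the probability that the formula holds can be estimated with root mean squared error at most $2C_\beta n^{-\alpha}$. The exponent cannot be improved uniformly over formulas and distributions.*

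## 4 Discussion

Distribution-free selection does not need verified successes. It is enough that each failure has a small witness with a known chance of being seen. That chance, $\theta^r$, alone determines the optimal exponent. When it is at least one half, existing selection methods apply after a relabeling of the calibration data.

Our main assumption is that measurements are recorded independently. Proposition 2.6 tolerates errors in their rates, but not dependence such as permanent dropout. The constants in Algorithm 2 are not optimized, and a logarithmic gap remains in Theorem 3.1. Finally, the slow rates for small $\beta$ describe the worst case. It would be useful to have a procedure that remains valid in general and is faster on populations whose witnesses have a simple structure.

## References

Bai, T. and Jin, Y. (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.

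Bai, T., Zhao, Y., Yu, X. and Yang, A. Y. (2025). Multivariate conformal selection. *ICML*. arXiv:2505.00917.

Bates, S., Candès, E., Lei, L., Romano, Y. and Sesia, M. (2023). Testing for outliers with conformal p-values. *Annals of Statistics* 51.

Bencs, F. and Buys, P. (2023). Optimal zero-free regions for the independence polynomial of bounded degree hypergraphs. arXiv:2306.00122.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *JRSS B* 57.

Cauchois, M., Gupta, S., Ali, A. and Duchi, J. (2024). Predictive inference with weak supervision. *JMLR* 25.

De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. *ITCS*.

Galvin, D., McKinley, G., Perkins, W., Sarantis, M. and Tetali, P. (2022). On the zeroes of hypergraph independence polynomials. arXiv:2211.00464.

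Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Jin, Y. and Candès, E. J. (2023). Selection by prediction with conformal p-values. *JMLR* 24. arXiv:2210.01408.

Juba, B. (2013). PAC quasi-automatizability of resolution over restricted distributions. arXiv:1304.4633.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*. arXiv:1302.1515.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *PNAS* 113.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*. arXiv:1702.05574.

Yu, C., Wei, H. and Jing, B. (2026). Robust conformalized selection with noisy responses. arXiv:2607.22985.

## A Technical proofs

### A.1 Proofs of Lemma 2.1 and Theorem 2.2

*Proof of Lemma 2.1.* We allow the empty set as a member of $\mathcal W$, in which case $f_{\mathcal W}=0$, and we induct on $|\mathcal W|$. Pick $A=\{a_1,\dots,a_k\}\in\mathcal W$. Splitting on the first element of $A$ absent from $I$ gives the polynomial identity
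$$f_{\mathcal W}(z)=\sum_{j=1}^kz^{j-1}(1-z)\,f_{\mathcal W^{(j)}}(z),\tag{4}$$
where
$$\mathcal W^{(j)}=\big\{B\setminus\{a_1,\dots,a_{j-1}\}:B\in\mathcal W,\ a_j\notin B\big\}.$$
Each $\mathcal W^{(j)}$ has fewer members than $\mathcal W$. Hence $|f_{\mathcal W^{(j)}}(z)|\le1$, either because the family is empty, or by induction and $z^r-1\le1$. Therefore
$$|f_{\mathcal W}(z)|\le\sum_{j=1}^kz^{j-1}(z-1)=z^k-1\le z^r-1.\qquad\square$$

*Sampling (2).* If $\widehat{\mathcal W}_i=\emptyset$, set $\tilde L_i=0$. Otherwise put $z=1/\theta$, start with $\sigma=1$, and follow (4) at random. At each step, move to $\mathcal W^{(j)}$ and flip the sign of $\sigma$ with probability $z^{j-1}(z-1)$. At the first step only, divide these probabilities by $z^r-1$. If no $j$ is chosen, stop with $\sigma=0$. Also stop when the family is empty. Then $\mathbb E\sigma=\hat f_i(z)/(z^r-1)$, so a $\mathrm{Bernoulli}(\beta-(1-\beta)\sigma)$ draw has the law (2).

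*Proof of Theorem 2.2.* Part (i) follows from (1) and (2).

For (ii), give the test units their own independent sets $O_{n+j}$ and pseudo-labels $\tilde L_{n+j}$, unseen by the procedure. Condition on $\mathcal R$ and on all $(X_i,\mathcal W_i)$. By (i),
$$\mathbb E\left[\frac{\sum_{j\in\mathcal R}\tilde L_{n+j}}{1\vee|\mathcal R|}\right]=\beta\cdot\mathrm{FDR}.\tag{5}$$
The pairs $(X_i,\tilde L_i)$ are i.i.d., so the left side is at most $\beta q$ for any procedure valid at that level. This proves the general claim.

For Algorithm 1 we use the theorem in Section 2.3 of Jin and Candès (2023), with response $y=1-\tilde L$, thresholds $c_j=0$, and monotone score $V(x,y)=2y+s(x)$. In this case it states the following. For i.i.d. pairs with almost surely distinct scores, BH at level $q'$ applied to
$$\frac{1+\sum_{i=1}^n\tilde L_i\mathbf 1\{S_i<S_{n+j}\}}{n+1},\qquad j=1,\dots,m,$$
makes the left side of (5) at most $q'$. Algorithm 1 is this procedure with $q'=\beta q$.

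For (iii), let $F=\mathbb P(S\le t,L=1)$, $G=\mathbb P(S\le t)$ and $k=\#\{j:S_{n+j}\le t\}$. Since $\tilde L_i/\beta\in[0,2]$, Hoeffding's inequality shows that, with the stated probability,
$$\frac1{\beta n}\sum_i\tilde L_i\mathbf 1\{S_i\le t\}\le F+\frac\epsilon2,\qquad \frac km\ge G-\frac\epsilon2 .$$
Each of these $k$ test units then has
$$p_j\le 2/n+F+\epsilon/2\le qG-\epsilon/2\le qk/m,$$
so BH selects all of them. $\square$

### A.2 Proof of Theorem 2.3

A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma A.1.** *For each $z\in\Omega_r^{\,r}$ there is a random pair $(\omega,Q)\in\mathbb C\times\Omega_r^{\,r}$, with $|\omega|=1$, such that for every multi-affine $G$ in $r$ variables,*
$$G(z)-z_1\cdots z_r\,G(1,\dots,1)=\mathbb E\big[\omega\,G(Q)\big].\tag{6}$$

*Proof.* If some $z_j=0$, take $\omega=1$ and $Q=z$. Otherwise write $z_j=v_j^{-1/r}$ with $\operatorname{Re}v_j\ge1/2$.

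*Step 1: reduction to the boundary.* The map $v\mapsto v^{-1/r}$ is bounded and analytic on $\operatorname{Re}v\ge1/2$. By Poisson's formula, $z_j=\mathbb E(1/2+\mathrm iy_j)^{-1/r}$, where $y_j$ is Cauchy with center $\operatorname{Im}v_j$ and scale $\operatorname{Re}v_j-1/2$. Take the $y_j$ independent. The left side of (6) is multi-affine in $z$, so it equals its average over these boundary points. It therefore suffices to treat the case $\operatorname{Re}v_j=1/2$ for all $j$. In this case $|v_j-1|=|v_j|$.

*Step 2: a synchronized path.* Let $v$ move along the segment from $1$ to $v_j$, and let $\ell=|v-1|$. Write $v=1+\ell\zeta$ with $|\zeta|=1$, so that $|v|^2=1+2\ell\operatorname{Re}\zeta+\ell^2$. Then
$$\frac{d}{d\ell}\,\frac{\ell}{|v|}=\frac{1+\ell\operatorname{Re}\zeta}{|v|^3}=\frac{\operatorname{Re}v}{|v|^3}>0 .$$
So $\ell/|v|$ increases smoothly from $0$ to $1$. We use this ratio as a common parameter $\tau\in[0,1]$ for all $r$ segments. This gives smooth paths $v_j(\tau)$ with
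$$\ell_j(\tau):=|v_j(\tau)-1|=\tau\,|v_j(\tau)|,\qquad |v_j'(\tau)|=\ell_j'(\tau).\tag{7}$$
Put $w_j(\tau)=v_j(\tau)^{1/r}$. Then $w_j(0)=1$, $w_j(1)=1/z_j$, and $1/w_j(\tau)\in\Omega_r$ throughout.

*Step 3: an integral identity.* Let
$$\Phi(w)=w_1\cdots w_r\,G(1/w_1,\dots,1/w_r).$$
Let $Q^j(\tau)\in\Omega_r^{\,r}$ be the vector $(1/w_1(\tau),\dots,1/w_r(\tau))$ with its $j$th entry replaced by $0$. Because $G$ is affine in its $j$th variable,
$$\partial_j\Phi(w(\tau))=G(Q^j(\tau))\prod_{k\ne j}w_k(\tau).$$
The left side of (6) equals $z_1\cdots z_r\{\Phi(w(1))-\Phi(w(0))\}$. By the chain rule, this is
$$\sum_{j=1}^r\int_0^1K_j(\tau)\,G(Q^j(\tau))\,d\tau,\qquad K_j=z_1\cdots z_r\;w_j'\prod_{k\neq j}w_k .$$

*Step 4: the weights have total mass one.* By (7), for $\tau>0$,
$$\sum_j|w_j'|\prod_{k\ne j}|w_k|=\prod_k|v_k|^{1/r}\cdot\frac1r\sum_j\frac{\ell_j'}{|v_j|}=\prod_k\ell_k^{1/r}\cdot\frac1r\sum_j\frac{\ell_j'}{\ell_j}=\frac{d}{d\tau}\prod_k\ell_k^{1/r}.$$
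The last product is $0$ at $\tau=0$ and $1/|z_1\cdots z_r|$ at $\tau=1$. Hence $\sum_j\int_0^1|K_j|\,d\tau=1$. Draw $(j,\tau)$ with density $|K_j(\tau)|$, and set $Q=Q^j(\tau)$ and $\omega=K_j(\tau)/|K_j(\tau)|$. This gives (6). $\square$

*Proof of Theorem 2.3.* We induct on the number of members, starting from $f_\emptyset=1$. Let $|A|\le r$. Subtracting the terms with $I\supseteq A$ gives
$$f_{\mathcal W\cup\{A\}}(z)=f_{\mathcal W}(z)-\Big(\prod_{a\in A}z_a\Big)\,f_{\mathcal W}(z)\big|_{z_a=1,\ a\in A}.$$
Fix the variables outside $A$. Regard $f_{\mathcal W}$ as a multi-affine function $G$ of the variables in $A$ and of $r-|A|$ dummy variables, which we set to $1\in\Omega_r$. By Lemma A.1,
$$f_{\mathcal W\cup\{A\}}(z)=\mathbb E\big[\omega\,f_{\mathcal W}(z')\big]\tag{8}$$
for a random $z'\in\Omega_r^{\,d}$ and $|\omega|=1$. This completes the induction.

For the converse, $K$ disjoint sets of size $k\le r$ give $f_{\mathcal W}(z)=(1-z^k)^K$. Boundedness at a point $z\ne0$ thus forces $|1-z^k|\le1$, and so $\operatorname{Re}z^k>0$, for $k=1,\dots,r$. In particular $|\arg z|<\pi/2$. The multiples $k|\arg z|$ cannot step over the interval $[\pi/2,3\pi/2]$, so $r|\arg z|<\pi/2$. Also, $|1-z^r|\le1$ is equivalent to $\operatorname{Re}z^{-r}\ge1/2$. Hence $z=(z^{-r})^{-1/r}\in\Omega_r$. $\square$

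### A.3 Proof of Lemma 2.4

Put $a=2\log(1/b)$ and $\sigma=1/(2\beta)>1$. For a polynomial $f(z)=\sum_\ell c_\ell z^\ell$, let
$$\Lambda f=\sum_\ell c_\ell\,\mathbb P(\Gamma_{1+\ell/r}\le a).$$
The distribution function of $\Gamma_k$ has Laplace transform $x\mapsto x^{-1}(1+x)^{-k}$. Inverting with $v=1+x$ gives the absolutely convergent representation
$$\Lambda f=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}v=\sigma}f(v^{-1/r})\,\frac{e^{a(v-1)}}{v(v-1)}\,dv.\tag{9}$$
By (3), $1-\hat L_i=\Lambda[\hat f_i(\cdot/\theta)]$. By (1) and linearity, its conditional mean is $\Lambda f_i$.

*Range.* On the line $\operatorname{Re}v=\sigma$ we have $v^{-1/r}/\theta=(\beta v)^{-1/r}\in\Omega_r$. Theorem 2.3 and the Cauchy–Schwarz inequality give
$$|1-\hat L_i|\le\frac{e^{a(\sigma-1)}}{2\pi}\int_{\operatorname{Re}v=\sigma}\frac{|dv|}{|v||v-1|}\le\frac{e^{a(\sigma-1)}}{2\sqrt{\sigma(\sigma-1)}}=\frac{\beta\,b^{\,2-1/\beta}}{\sqrt{1-2\beta}}.\tag{10}$$

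*Bias.* Take $f=f_i$ in (9) and move the line to $\operatorname{Re}v=1/2$. In the strip between the two lines the integrand is $O(|v|^{-2})$. Its only possible pole there is $v=1$, with residue $f_i(1)=1-L_i$. By Theorem 2.3 again,
$$|\Lambda f_i-(1-L_i)|\le\frac{e^{-a/2}}{2\pi}\int_{-\infty}^\infty\frac{dy}{1/4+y^2}=b.\qquad\square$$

*Randomized version.* Applying (8) once per visible witness produces a product of phases whose mean is $\hat f_i(z)$, for any $z\in\Omega_r$. Draw one $v$ on the line $\operatorname{Re}v=\sigma$ with density proportional to $1/|v(v-1)|$, and form this product at $z=(\beta v)^{-1/r}$. Take the real part of the resulting importance-sampling estimate of (9). Given the record, its mean is $1-\hat L_i$, and its modulus obeys (10). The proof below uses only these two properties.

### A.4 Proof of Theorem 2.5

If $u_n\ge1$, both claims are trivial, so let $u_n<1$. Let $B\ge1$ be the bound on $|1-\hat L_i|$ and $b$ the bound on the bias. For $\beta\ge1/2$ these are $B=1$ and $b=0$. For $\beta<1/2$ they are $B=C_\beta b^{2-1/\beta}$ and $b=u_n^{\beta/(1-\beta)}$, so that $Bu_n=C_\beta b$. In both cases
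$$b+4Bu_n\le e_n,\qquad e_n\ge1/n .$$

Split $q-\hat L_i$ into its positive and negative parts, each lying in $[0,2B]$. This writes $\hat H$ as a difference of two nondecreasing functions. Choose cutoffs $t_k$ with $\mathbb P(S\le t_k)=k/n$ for $k=1,\dots,n$. By Hoeffding's inequality and a union bound, with probability at least $1-q/n$ both functions are within $2B(u_n-1/n)$ of their means at every $t_k$. Each mean increases by at most $2B/n$ up to $t_1$ and between consecutive cutoffs. By monotonicity, on this event,
$$\sup_t|\hat H(t)-H(t)|\le4Bu_n+b\le e_n .\tag{11}$$
The power claim follows, since $H(t)\ge3e_n$ then implies $\hat H(t)\ge2e_n$.

For the FDR, let $\mathcal S$ be the union of the half-lines $(-\infty,t]$ with $\hat H(t)\ge2e_n$. The algorithm selects the test units with scores in $\mathcal S$. Suppose (11) holds and $\mathcal S\neq\emptyset$. Each of these half-lines has slack at least $e_n$, so dominated convergence gives $\mathbb E[(q-L)\mathbf 1\{S\in\mathcal S\}]\ge e_n$, with $\mathcal S$ held fixed. Therefore
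$$\mathbb P(L=1\mid S\in\mathcal S)\le q-1/n .$$
Given the calibration stage and $\mathcal R$, every selected unit fails with this conditional probability. Hence $\mathrm{FDR}\le(q-1/n)_++q/n\le q$. $\square$

### A.5 Proof of Proposition 2.6

Represent $O_i$ as $O_i'\cap O_i''$. Here $O_i'$ contains each $a$ independently with probability $\theta_a(X_i,Y_i)/\theta$, and $O_i''$ is an independent set of rate $\theta$. Draw $O_i'$ for the test units as well. Let $\mathcal W_i'$ be the family of witnesses contained in $O_i'$, and let $L_i'=\mathbf 1\{\mathcal W_i'\ne\emptyset\}$.

The data follow the model of Section 1 for the pairs $(X_i,\mathcal W_i')$, so the FDR with respect to $L'$ is at most $q$. Since $\mathbb E[L'\mid X,Y]\ge\kappa^rL$, the conditioning used for (5) gives $\kappa^r\,\mathrm{FDR}\le q$. Since $L'\le L$, every cutoff has at least as much slack for $L'$ as for $L$. This gives the power claims. $\square$

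### A.6 Proofs of Theorem 3.1 and Corollary 3.2

By Theorem 2.5 and $q/n\le e_n$, Algorithm 2 has accuracy $3e_n$. This proves the upper bound. For the lower bound, take $n$ large and put
$$\lambda=\frac1{\log n},\qquad \beta'=\beta+\lambda<1,\qquad K=\lceil2\log^3n\rceil,\qquad \eta=(n\log n)^{-1/2}.$$

*Step 1: the instances.* Let $S=X$ be uniform on $[0,1]$ and independent of $Y$. Let $Y$ consist of $K$ disjoint blocks of $r$ bits. A block is a witness when its parity is odd.

Given a law $\nu$ on $\{0,1,2,\dots\}$, draw $U\sim\nu$ and throw $U$ balls independently and uniformly into the blocks. Fill the blocks independently, with a uniform odd vector if the block received a ball and a uniform even vector otherwise. Then $L=\mathbf 1\{U>0\}$.

A record can be simulated from $J\sim\mathrm{Bin}(U,\beta')$ without knowing $\nu$, up to total variation error $n^{-4}$. To do so, draw $O$ and let $\mathcal C$ be the set of fully recorded blocks. By Hoeffding's inequality, $|\mathcal C|\le\beta'K$ except with probability $e^{-2K\lambda^2}\le n^{-4}$. When this bound holds, keep each of $J$ balls with probability $|\mathcal C|/(\beta'K)$, and throw the kept balls uniformly into $\mathcal C$. This reproduces the law of the blocks in $\mathcal C$. The recorded bits of all other blocks are independent and uniform, whatever their parities.

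The law of $J$ is the *thinning* of $\nu$. Thinning is a positive linear map, and it acts on generating functions by the substitution $w\mapsto1-\beta'+\beta'w$.

*Step 2: two nearby laws.* We construct laws $\nu_\pm=\nu\pm h$ such that
$$\nu_\pm(0)=1-q\pm\delta,\qquad |\tilde h(x)|\le\eta\,\mu(x)\ \text{ for all }x,\qquad \delta\ge c'n^{-\alpha}(\log n)^{-3/2}.\tag{12}$$
Here $\mu$ and $\tilde h$ are the thinnings of $\nu$ and $h$, and $c'>0$ depends only on $(\beta,q)$. Let $c_0=q(1-q)$.

If $\beta\ge1/2$, take $\nu=\mathrm{Bernoulli}(q)$, $\delta=c_0\eta$, and $h(0)=-h(1)=\delta$. Then $|h|\le\eta\nu$, and thinning preserves this inequality.

If $\beta<1/2$, put
$$\rho=1-\lambda,\qquad g=\lambda+\rho\beta',\qquad \rho'=\rho\beta'/g<1 .$$
For large $n$ we have $g\le\beta+2\lambda\le\rho$. Choose $D>0$ with $e^{-D(1-g)/g}=\eta$, and let
$$\varphi(w)=\exp\Big(-D\,\frac{1+w}{1-w}\Big).$$
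Define $\nu(0)=1-q$ and $\nu(k)=q\lambda\rho^{k-1}$ for $k\ge1$. Define $h$ by
$$\sum_kh(k)w^k=\tfrac12c_0\lambda(1-w)\,\varphi(\rho w).$$
Since $|\varphi|\le1$ on the unit disc, its Taylor coefficients have modulus at most one. Hence $|h(k)|\le c_0\lambda\rho^{k-1}\le\nu(k)$ for $k\ge1$, and $|h(0)|\le\nu(0)$. Also $\sum_kh(k)=0$. So $\nu_\pm$ are probability laws, with
$$\delta=h(0)=\tfrac12c_0\lambda\,\eta^{g/(1-g)}.$$
The bound on $\delta$ in (12) follows from $g/(1-g)\le2\alpha+O(1/\log n)$.

It remains to compare $\tilde h$ with $\mu$. We have $\nu(k)\ge c_0\lambda\rho^k$ for all $k\ge0$. Thinning maps the generating function $1/(1-\rho w)$ to $1/\{g(1-\rho'w)\}$, and $g\le1$. Therefore
$$\mu(x)\ge c_0\lambda\,(\rho')^x .$$
The generating function of $\tilde h$ is $\tfrac12c_0\lambda\beta'(1-w)\,\varphi(1-g+g\rho'w)$. For $|\zeta|<1$ and $y=1-g+g\zeta$,
$$\operatorname{Re}\frac{1+y}{1-y}=\operatorname{Re}\frac{2}{g(1-\zeta)}-1\ge\frac{1-g}g .$$
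So the function $\zeta\mapsto\varphi(1-g+g\zeta)$ is bounded by $\eta$ on the unit disc, and so are its Taylor coefficients. Since $\beta'/\rho'=g/\rho\le1$,
$$|\tilde h(x)|\le c_0\lambda\beta'\eta\,(\rho')^{x-1}\le c_0\lambda\eta\,(\rho')^x\le\eta\,\mu(x).$$
This proves (12).

*Step 3: change of measure.* Let $\mu_\pm=\mu\pm\tilde h$. By (12), for large $n$ both $|\mu_-/\mu_+-1|$ and $|\log(\mu_-/\mu_+)|$ are at most $3\eta$. Let
$$Z=\sum_{i=1}^n\log\frac{\mu_-(J_i)}{\mu_+(J_i)} .$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so the mean of $Z$ under $\mu_-^{\otimes n}$ is at most $9n\eta^2=9/\log n\le1$. By Hoeffding's inequality, $Z>7$ has probability at most $\exp\{-2/(n\eta^2)\}=n^{-2}$ under this law.

Let $\mathbb P_\pm$ be the laws of the data under $\nu_\pm$. Adding the simulation error of Step 1, every possibly randomized event $E$ determined by the data satisfies
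$$\mathbb P_+(E)\ge e^{-7}\big\{\mathbb P_-(E)-n^{-2}-n^{-3}\big\}-n^{-3}.\tag{13}$$

*Step 4: conclusion.* In these instances $\mathcal R$ is independent of the test labels. Under $\nu_-$, a valid procedure therefore satisfies
$$q\ge\mathrm{FDR}=(q+\delta)\,\mathbb P_-(\mathcal R\ne\emptyset).$$
So $\mathbb P_-(\mathcal R=\emptyset)\ge\delta/(q+\delta)\ge\delta$. Since $\delta\ge1/n$ for large $n$, (13) gives $\mathbb P_+(\mathcal R=\emptyset)\ge e^{-8}\delta$.

Under $\nu_+$, the cutoff $t=1$ has slack $\delta$, and $\mathbb P(S\le1,L=0)=1-q+\delta$. The expected number of true discoveries, divided by $m$, is at most $(1-q+\delta)(1-e^{-8}\delta)$. Any attainable accuracy $\epsilon$ thus either exceeds $\delta$ or is at least $(1-q)e^{-8}\delta$. Together with (12), this proves Theorem 3.1. $\square$

*Proof of Corollary 3.2.* Take the clauses as checks and average $1-\hat L_i$. If $\beta\ge1/2$, the terms are unbiased and bounded by one, so the error is at most $n^{-1/2}$. If $\beta<1/2$, use $b=n^{-\alpha}$ in Lemma 2.4. The bias is at most $n^{-\alpha}$, and the standard deviation is at most $C_\beta b^{2-1/\beta}n^{-1/2}=C_\beta n^{-\alpha}$.

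For the converse, the statement that all blocks have even parity is a CNF formula with $r$ literals per clause. Its probabilities under $\nu_+$ and $\nu_-$ differ by $2\delta$. By Steps 1 and 3 and Pinsker's inequality, the two laws of the data are at total variation distance $o(1)$. Hence every estimator errs by at least $\delta$ with probability at least $1/2-o(1)$ under one of them. $\square$
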